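# Shearer's Bound is Asymptotically Sharp for the Antibandwidth of Large Triangle-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antibandwidth of a graph is the largest $s$ such that its vertices can be listed with any two adjacent vertices at least $s$ positions apart. To prove that Stackelberg network pricing is APX-hard, Joret (*Networks*, Vol. 57(2), 117–120, 2011) showed that graphs of bounded degree have linear antibandwidth. We determine asymptotically the best constant for triangle-free graphs. If such a graph has maximum degree at most $\Delta$ and $n\ge\Delta^{11}$ vertices, then its antibandwidth is at least $(1-o(1))\,n\ln\Delta/\Delta$ as $\Delta\to\infty$. The leading constant $1$ cannot be improved, even for graphs of any fixed girth.

## 1 Introduction

We study how far apart the neighbors in a sparse graph can be kept when its vertices are placed on a line. A *linear ordering* of an $n$-vertex graph $G=(V,E)$ is a bijection $\ell:V\to\{1,\dots,n\}$, and the *antibandwidth* of $G$ is
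$$\mathrm{ab}(G):=\max_\ell\ \min_{uv\in E}|\ell(u)-\ell(v)|.$$
Thus $\mathrm{ab}(G)\ge s$ means that, in some ordering, any $s$ consecutive vertices form a stable set. Equivalently, the complement of $G$ contains the $(s-1)$th power of a Hamilton path.

Such orderings are the key to Joret's hardness proof for Stackelberg network pricing [7]. He derived from the Hajnal–Szemerédi theorem that $\mathrm{ab}(G)\ge n/(4\Delta(\Delta+1))$ when $G$ has maximum degree $\Delta$. No general bound can exceed $n/\Delta$, because $G$ may contain a clique on $\Delta+1$ vertices. We ask for the best bound when triangles are excluded.

The order of magnitude follows from a recent packing theorem of Kang, Kim, and Zhang [8]. Applied to $G$ and a power of a path, it gives $\mathrm{ab}(G)\ge cn\ln\Delta/\Delta$ for triangle-free $G$ with $n\ge\Delta^2$, where $c>0$ is an absolute constant. Here we find the optimal constant.

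**Theorem 1.** *Let $\varepsilon>0$, let $g\ge4$, and let $\Delta$ be a sufficiently large integer in terms of $\varepsilon$ and $g$.*

*(a) Every triangle-free graph $G$ with maximum degree at most $\Delta$ and $n\ge\Delta^{11}$ vertices satisfies*
$$\mathrm{ab}(G)\ge(1-\varepsilon)\frac{n\ln\Delta}{\Delta}.$$

*(b) For every $n\ge\Delta^g$, some $n$-vertex graph $G$ with maximum degree at most $\Delta$ and girth at least $g$ satisfies*
$$\mathrm{ab}(G)\le(1+\varepsilon)\frac{n\ln\Delta}{\Delta}.$$

For comparison, Shearer [13] proved that a triangle-free graph has one stable set of size $(1-o(1))n\ln\Delta/\Delta$, and Molloy [12] proved that it can be partitioned into stable sets of this average size. In the ordering given by (a), *every* interval of this length is stable. Cutting the ordering into intervals also gives an equitable $k$-coloring for every $k\ge(1+o(1))\Delta/\ln\Delta$, provided $n\ge\Delta^{11}$. The bounds of Shearer and Molloy differ by a factor of $2$ from what random graphs give [4], and closing that gap is a long-standing problem. By (b), there is no such gap for antibandwidth.

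Our proof is an existence proof: unlike Joret's lemma, it does not come with a polynomial-time algorithm. We have not tried to optimize the exponent $11$.

Some further work is related. Antibandwidth goes back to Leung, Vornberger, and Witthoff [10]. Our main tool builds on the random process of Martinsson and Steiner [11], whose martingale weights are in the tradition of Johansson [6]. They showed that triangle-free $d$-degenerate graphs have fractional chromatic number at most $(4+o(1))d/\ln d$; see [1, 9] for later developments. Their analysis loses a constant factor because weighted degrees need not be concentrated when vertices have many common neighbors. We avoid this loss by adding a step that destroys the configurations causing the fluctuations. The random threshold in that step is modeled on the exponential radii of low-diameter decompositions [3].

## 2 The Proof

Fix an integer $q\ge20$, and let $\varepsilon:=1/q$ and $L:=\ln\Delta$. It suffices to prove Theorem 1 with $15\varepsilon$ in place of $\varepsilon$. Throughout, $\Delta$ is sufficiently large. Asymptotic notation refers to $\Delta\to\infty$ and is uniform in $n$ and $G$; implicit constants may depend on $q$. We write $w(S):=\sum_{v\in S}w(v)$ and $t_+:=\max\{t,0\}$. Standard probabilistic tools can be found in [2].

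Until the proof of part (b), $G=(V,E)$ is a triangle-free graph with maximum degree at most $\Delta$ and $n\ge\Delta^{11}$ vertices.

The ordering will be a concatenation of blocks of size about $nL/(q\Delta)$, any $q+1$ consecutive blocks having a stable union. The first lemma produces such blocks with prescribed inclusion probabilities, which may depend on earlier blocks. Call $w:V\to\mathbb R_+$ *admissible* if, for every $v\in V$,
$$w(v)\le\tfrac12\Delta^{\varepsilon-1}\qquad\text{and}\qquad w(N(v))\le\frac{(1-4\varepsilon)L}{q+1}.$$

**Lemma 1.** *Let $m\le\Delta$. Suppose that, for each $j\in\{1,\dots,m\}$, a fixed rule determines an admissible function $w_j$ from sets $I_1,\dots,I_{j-2q-1}\subseteq V$. Then there are random sets $I_1,\dots,I_m\subseteq V$ and a filtration $(\mathcal F_j)$, with $I_j$ measurable with respect to $\mathcal F_{j+2q+1}$, such that:*

*(a) $I_j$ lies in the support of $w_j$, and $I_i\cup I_j$ is stable whenever $|i-j|\le q$;*

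*(b) $\Pr(v\in I_j\mid\mathcal F_j)=w_j(v)$ for every $v\in V$;*

*(c) $\Pr(u,v\in I_j\mid\mathcal F_j)\le2\Delta^{-\varepsilon}(w_j(u)+w_j(v))$ for all distinct $u,v\in V$;*

*(d) with probability $1-o(1)$, we have $|I_j|\ge(1-\varepsilon)w_j(V)-2n/\Delta^2$ for all $j$.*

*Proof.* Let $H$ be the graph on $V\times\mathbb Z$ in which $(u,i)$ and $(v,j)$ are adjacent if $uv\in E$ and $|i-j|\le q$. This graph is triangle-free. We call $V\times\{j\}$ *layer $j$*, and identify it with $V$ when convenient. In this proof, neighborhoods are taken in $H$, and $N^-(v)$ denotes the set of neighbors of $v$ in the same or an earlier layer. Let
$$K:=\lfloor L^{1/12}\rfloor,\qquad D:=KL,\qquad\theta_0:=D^{-2}.$$

We maintain weights $p\ge0$ on the vertices of $H$, initially all zero. A vertex is *live* if its weight is positive. To *kill* a vertex is to set its weight to zero.

The process has rounds $j=1-2q,\dots,m$. Round $j$ is as follows.

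1. *Open* layer $j+2q$, by giving it the weights $w_{j+2q}/(1-\varepsilon)$. (Here $w_i:=0$ for $i>m$.)
2. Repeat $Kn$ times: *tidy* the weights as described below, then make a *draw*. In a draw, a vertex $x$ is chosen uniformly among all $n$ vertices of layer $j$. With probability $p(x)$, we *select* $x$ and kill its neighbors. Otherwise, we divide the weights of its neighbors by $1-p(x)$. In both cases $x$ is then killed.
3. Kill what remains of layer $j$. If $j\ge1$, let $J_j$ be the set of selected vertices of this layer, and output a subset $I_j\subseteq J_j$, specified at the end of the proof.

Let $\mathcal F_i$ be the history just before layer $i$ is opened (the whole history if this never happens). It determines $I_1,\dots,I_{i-2q-1}$, and hence $w_i$.

Tidying is based on a penalty. For a live vertex $v$ in layer $i$, let
$$d(v):=p(N(v)),\qquad Y(v):=\ln p(v)+p(N^-(v)).$$
If $r_0$ openings and $r$ draws remain to be made before the end of round $i$, let
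$$\alpha(v):=\frac{r_0}{K}+\frac{r}{K^2n}+\Big(1-\frac1n\Big)^{\min\{r,Kn\}}.$$
The *penalty* of $v$ is
$$f(v):=\psi(Y(v))+\frac{d(v)}D+\alpha(v),\qquad\text{where }\psi(y):=\Big(2+\frac{y}{\varepsilon L}\Big)_+^2.$$
Note that
$$f(v)<1\quad\Longrightarrow\quad p(v)<\Delta^{-\varepsilon}\ \text{ and }\ d(v)<D.\tag{1}$$

In round $j$, a *cluster* is a nonempty set $A$ of live vertices in layers at most $j+q$, all adjacent to a common vertex, such that
$$p\big(\{z\in N(u):p(N(z)\cap A)\ge\theta_0\}\big)\ge K^4\qquad\text{for every }u\in A.$$
Clusters are stable, since $H$ is triangle-free. To *boost* $A$, choose $\theta\in(0,\theta_0]$ at random with $\Pr(\theta\le t)=(t/\theta_0)^{1/K^2}$, and let $\rho:=\theta/L$. Then:

- with probability $1-\rho$, kill all vertices of $A$;
- with probability $\rho$, kill every vertex $z$ with $p(N(z)\cap A)\ge\theta$, and then divide the weights in $A$ by $\rho$.

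Tidying repeats the following as long as possible, with choices made by a fixed rule: if some live vertex has penalty at least $1$, kill it; otherwise, if there is a cluster, boost it. Each of these steps kills a live vertex, so the whole process has a bounded number of steps. Just before any boost or draw, all live vertices have penalty less than $1$, and (1) applies to them.

We first show that, once no cluster is left, a draw hardly disturbs the weighted degrees.

**Claim 1.** *Just before a draw in round $j$, every live vertex $v$ satisfies*
$$\sum_{x\text{ in layer }j}p(x)\,p(N(x)\cap N(v))^2\le5K^9L.$$

*Proof.* For sets $A,C$ of live vertices, let $e(A,C):=\sum_{u\in A}p(u)\,p(N(u)\cap C)$. If the vertices of $A$ lie in layers at most $j+q$ and have a common neighbor, then
$$e(A,C)\le K^4p(A)+\theta_0\,p(C).\tag{2}$$
Suppose not, and choose $A'\subseteq A$ and $C'\subseteq C$ maximizing $e(A',C')-K^4p(A')-\theta_0p(C')$. The maximum is positive, so $A'\ne\emptyset$. By maximality, $p(N(u)\cap C')\ge K^4$ for all $u\in A'$, and $p(N(z)\cap A')\ge\theta_0$ for all $z\in C'$. Hence $A'$ is a cluster, a contradiction.

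Let $B$ be the set of live neighbors of $v$ in layers at most $j+q$, so that $p(B)\le D$. For $x$ in layer $j$, let $c(x):=p(N(x)\cap N(v))=p(N(x)\cap B)$. Partition the live vertices of layer $j$ into
$$X_1:=\{c<2\theta_0\},\qquad X_2:=\{2\theta_0\le c<2K^4\},\qquad X_3:=\{c\ge2K^4\}.$$

By (1), $e(B,X_1)\le D^2$. Thus $X_1$ contributes at most $2\theta_0D^2=2$ to the sum.

By (2), $e(B,X_2)\le K^4D+\theta_0p(X_2)\le K^4D+\frac12e(B,X_2)$. Thus $e(B,X_2)\le2K^4D$, and $X_2$ contributes at most $4K^8D$.

Finally, let $u\in B$ and $A:=N(u)\cap X_3$. By (2),
$$2K^4p(A)\le e(A,B)\le K^4p(A)+\theta_0D,$$
so $p(A)\le\theta_0D$. Hence $e(B,X_3)\le\theta_0D^2=1$. Since $c\le D$, the set $X_3$ contributes at most $D$.

The total is at most $5K^8D=5K^9L$. ∎

For a vertex $v$ in a layer that has been opened, define
$$\varphi(v):=\begin{cases}1&\text{if $v$ has been selected,}\\ p(v)\,(1-f(v))_+&\text{if $v$ is live,}\\0&\text{otherwise.}\end{cases}$$
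By (1), we always have $0\le\varphi(v)\le1$.

**Claim 2.** *From the opening of the layer of $v$ onwards, $\varphi(v)$ is a submartingale. It can decrease only in boosts and draws.*

*Proof.* We may assume that $v$ is live before the step considered. Killing other vertices does not increase $f(v)$. If $v$ is killed for its penalty, then $\varphi(v)$ was already zero. The same is true if $v$ is killed at the end of its round, because $\alpha(v)=1$ then. Opening a later layer leaves $Y(v)$ unchanged, increases $d(v)/D$ by at most $L/D=1/K$, and decreases $\alpha(v)$ by $1/K$. So only boosts and draws remain.

Let $p(v)$ and $f<1$ be the weight and penalty of $v$ before the step, and let $\varphi'$ be the value of $\varphi(v)$ after it. We must show that $\mathbb E\varphi'/p(v)\ge1-f$. We use two facts.

(i) Suppose that $p(v)$ is unchanged, that neighbors of $v$ of total weight $c$ are multiplied by a common random factor with mean $1$ and variance at most $\nu$, and that no other neighbor gains weight. Then $\psi(Y(v))+d(v)/D$ increases in expectation by at most $c^2\nu/(\varepsilon L)^2$. Indeed, $\psi$ is nondecreasing and $\psi(y+t)\le\psi(y)+\psi'(y)t+t^2/(\varepsilon L)^2$.

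(ii) Suppose that $v$ stays live, that $Y(v)$ increases by at most $t\ge0$, and that $d(v)/D+\alpha(v)$ decreases by at least $\delta\in\mathbb R$. Then the new value of $(1-f(v))_+$ is at least $1-f+\delta-2t/(\varepsilon L)$. Indeed, $(1-f(v))_+$ is unaffected if $\psi$ is replaced by $\min\{\psi,1\}$, which is nondecreasing and has Lipschitz constant $2/(\varepsilon L)$.

*Boosting a cluster $A$ with $v\in A$.* Given $\theta$, the vertex $v$ survives with probability $\rho$, and then has weight $p(v)/\rho$. As $A$ is stable, $Y(v)$ then increases by at most $\ln(1/\rho)$. As $\theta\le\theta_0$, the degree $d(v)$ decreases by at least $K^4$. Moreover $\mathbb E\ln(1/\rho)=K^2+\ln(LD^2)\le2K^2$. By (ii),
$$\frac{\mathbb E\varphi'}{p(v)}\ge1-f+\frac{K^3}{L}-\frac{4K^2}{\varepsilon L}\ge1-f.$$

*Boosting a cluster $A$ with $v\notin A$.* Let $c:=p(N(v)\cap A)$. If $c=0$, then $\varphi(v)$ cannot decrease, so assume $c>0$.

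Given $\theta\le c$, with probability $1-\rho$ the vertex $v$ survives and $d(v)$ drops by $c$. Since $c/D\le f$,
$$\frac{\mathbb E[\varphi'\mid\theta]}{p(v)}\ge(1-\rho)\Big(1-f+\frac cD\Big)\ge1-f+\frac c{KL}-\frac\theta L.$$
Given $\theta>c$, fact (i) applies with $\nu=L/\theta$, and
$$\frac{\mathbb E[\varphi'\mid\theta]}{p(v)}\ge1-f-\frac{c^2}{\theta\varepsilon^2L}.$$
Let $\pi:=\Pr(\theta\le c)$. Integration gives
$$\mathbb E[\theta\,\mathbf 1_{\theta\le c}]\le\frac{\pi c}{K^2+1},\qquad\mathbb E[\theta^{-1}\mathbf 1_{\theta>c}]\le\frac{\pi}{(K^2-1)c}.$$
Therefore
$$\frac{\mathbb E\varphi'}{p(v)}\ge1-f+\frac{\pi c}{L}\Big(\frac1K-\frac1{K^2+1}-\frac1{\varepsilon^2(K^2-1)}\Big)\ge1-f.$$

*A draw in round $j$.* Let $\beta$ and $\beta'$ be the values of the last term of $\alpha(v)$ before and after the draw. For each outcome $x\ne v$, we give a number $\lambda(x)$ such that
$$\frac{\mathbb E[\varphi'\mid x]}{p(v)}\ge1-f+\frac1{K^2n}-(\beta'-\beta)-\lambda(x).\tag{3}$$

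Suppose that $x\in N(v)$. No layer before $j$ has a live vertex, so $x\in N^-(v)$. The vertex $v$ survives with probability $1-p(x)$, and then has weight $p(v)/(1-p(x))$. Since $H$ is triangle-free, no neighbor of $v$ other than $x$ changes weight. Hence $d(v)$ does not increase, and $Y(v)$ increases by $-\ln(1-p(x))-p(x)\le p(x)^2$. By (ii), we may take $\lambda(x):=2p(x)^2/(\varepsilon L)$.

Suppose that $x\notin N(v)$. Then (i) applies with $\nu=2p(x)$, and we may take $\lambda(x):=2p(x)\,p(N(x)\cap N(v))^2/(\varepsilon L)^2$.

By (1), $\sum_{x\in N(v)}p(x)^2\le\Delta^{-\varepsilon}D\le1$. Using Claim 1 and $K^{12}\le L$, we obtain
$$\sum_{x\ne v}\lambda(x)\le\frac2{\varepsilon L}+\frac{10K^9}{\varepsilon^2L}\le\frac1{K^2}.$$
If $v$ is not in layer $j$, then $\beta'=\beta$, and averaging (3) over $x$ gives the result. If $v$ is in layer $j$, we also have the outcome $x=v$, for which
$$\frac{\mathbb E[\varphi'\mid x=v]}{p(v)}=1\ge1-f+\frac1{K^2n}+\beta.$$
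In this case $(1-1/n)(\beta'-\beta)=\beta/n$. So the terms involving $\beta$ and $\beta'$ cancel in the average, and the result follows again. ∎

Consider now the opening of a layer $j\in\{1,\dots,m\}$, at the start of round $j-2q$. Earlier draws and boosts have increased weights only in layers before $j-q$. Hence every live vertex $v$ of layer $j$ satisfies
$$d(v)=p(N^-(v))\le\frac{1-4\varepsilon}{1-\varepsilon}L\le(1-3\varepsilon)L\qquad\text{and}\qquad\ln p(v)\le(\varepsilon-1)L.$$
Thus $\psi(Y(v))=0$ and $f(v)\le(4q+2)/K+e^{-K}\le\varepsilon$. The initial value of $\varphi(v)$ is therefore at least $w_j(v)$. At the end of round $j$, the value of $\varphi(v)$ is the indicator of $v\in J_j$. On the other hand, $p(v)+\mathbf 1_{v\text{ selected}}$ is a supermartingale after the opening. Together with Claim 2, this gives
$$w_j(v)\le\Pr(v\in J_j\mid\mathcal F_j)\le\frac{w_j(v)}{1-\varepsilon}.\tag{4}$$

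We define $I_j$ by keeping each $v\in J_j$ independently with probability $w_j(v)/\Pr(v\in J_j\mid\mathcal F_j)$, which lies in $[1-\varepsilon,1]$. This is not circular: the process up to the determination of $J_j$ involves only the outputs $I_i$ with $i<j$.

Property (b) holds by this choice. Property (a) holds because only live vertices are selected, and all neighbors of a selected vertex lie in layers already opened and are killed.

Each vertex has at most one chance of being selected. By (1), that chance succeeds with conditional probability less than $\Delta^{-\varepsilon}$. So, by (4), the probability given $\mathcal F_j$ that $u$ is selected and $v$ is selected later is at most $2\Delta^{-\varepsilon}w_j(u)$. This proves (c).

For (d), let $\Phi$ be the sum of $\varphi$ over layer $j$. It starts at $w_j(V)$ or more and ends at $|J_j|$. In between, there are $(2q+1)Kn$ draws. There are at most $(4q+1)n$ boosts, since each kills a live vertex in one of the layers $j-2q,\dots,j+2q$. A draw or boost changes weights only within distance $2$ of some vertex, so it changes $Y$ and $d$ at only $O(\Delta^3)$ vertices. It also changes each $\alpha(v)$ by at most $2/n$. Hence it changes $\Phi$ by $O(\Delta^3)$. The other steps do not decrease $\Phi$. By Azuma's inequality for submartingales,
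$$\Pr\big(|J_j|<w_j(V)-n/\Delta^2\big)\le\exp\Big(-\Omega\Big(\frac n{K\Delta^{10}}\Big)\Big)\le\exp(-\Omega(\Delta/K)).$$
By Hoeffding's inequality, $\Pr(|I_j|<(1-\varepsilon)|J_j|-n/\Delta^2)\le\exp(-2n/\Delta^4)$. A union bound over $j$ gives (d), and Lemma 1 is proved. ∎

We also need a routine partition lemma and Molloy's theorem.

**Lemma 2.** *Let $h$ be a fixed positive integer and let $B_1,\dots,B_k\subseteq V$ be disjoint. Then their union has a partition $W_1,\dots,W_h$ such that, for all $i$ and $r$ and every $v\in V$,*
$$\Big||W_r\cap B_i|-\frac{|B_i|}h\Big|\le1\qquad\text{and}\qquad|N(v)\cap W_r|\le(1+\varepsilon)\frac\Delta h.$$

*Proof.* Cut each $B_i$ into groups of size $h$ and at most one smaller group. Independently for each group, assign its vertices to distinct parts uniformly at random. The first condition always holds. The number $|N(v)\cap W_r|$ is a sum of at most $\Delta$ independent indicators and has mean at most $\Delta/h$. So the second condition fails for a given pair $(v,r)$ with probability at most $\exp(-2\varepsilon^2\Delta/h^2)$. Each such event is mutually independent of all but at most $h^2\Delta^2$ others, and the Lovász Local Lemma applies. ∎

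**Theorem 2** (Molloy [12]). *Every triangle-free graph with maximum degree at most $d$ has chromatic number at most $(1+o(1))\,d/\ln d$, as $d\to\infty$.*

*Proof of Theorem 1(a).* Let $R:=2q+1$, $h:=qR$, $\gamma:=\varepsilon/4$, and
$$T:=\Big\lceil\frac{(1+10\varepsilon)(q+1)\Delta}{hL}\Big\rceil,\qquad\tau:=T-\lceil\Delta^{-\gamma}T\rceil,\qquad\sigma:=\frac n{hT}.$$
We apply Lemma 1 with $m:=(q+1)R\tau\le\Delta$, and call the sets $I_j$ *blocks*. The indices $1,\dots,m$ are divided into $q+1$ consecutive *phases* of length $R\tau$. Each phase takes its blocks from $R$ disjoint sets, its *pools*.

Apply Lemma 2 to the single set $V$, and give $R$ of the $h$ parts to each of the first $q$ phases as pools. Let $V_i$ be the union of the pools of phase $i$, so that $V_1,\dots,V_q$ partition $V$.

Phase $q+1$ reuses vertices, and serves only to host those left over from phase $q$. Its pools are chosen once the blocks of the first $q-1$ phases are known. These blocks will be disjoint. Apply Lemma 2 to them, with the rest of $V_1\cup\dots\cup V_{q-1}$ as one more set, and take $R$ of the $h$ parts as pools. Their union $F$ is disjoint from $V_q$, and
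$$|F\cap I_j|\le\varepsilon|I_j|+R\qquad\text{for every block $I_j$ of the first $q$ phases.}\tag{5}$$
In all phases, each pool has at least $(1-\varepsilon-o(1))n/h$ vertices and contains at most $(1+\varepsilon)\Delta/h$ neighbors of any vertex.

Within a phase, the $R$ pools are used in cyclic order, so each pool has turns $k=0,\dots,\tau-1$. Suppose that turn $k$ of a pool has index $j$. Call a vertex of $G$ *overloaded* if more than $(1+2\varepsilon)(1-k/T)\Delta/h$ of its neighbors are still in the pool. We *discard* from the pool all neighbors of overloaded vertices. We then let $w_j$ be $1/(T-k)$ on what remains of the pool, and $0$ elsewhere. The block $I_j$ is removed from the pool before its next turn.

Consecutive turns of a pool are $2q+1$ indices apart, so this rule has the form required in Lemma 1. The function $w_j$ is admissible, because $1/(T-k)\le\Delta^\gamma/T\le\frac12\Delta^{\varepsilon-1}$ and
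$$w_j(N(v))\le\frac{(1+2\varepsilon)\Delta}{hT}\le\frac{1+2\varepsilon}{1+10\varepsilon}\cdot\frac L{q+1}\le\frac{(1-4\varepsilon)L}{q+1}.$$

**Claim 3.** *With probability $1-o(1)$, every block has at least $(1-2\varepsilon)\sigma$ vertices, and the blocks taken from each pool cover all but $O(\Delta^{-\gamma}n)$ of its vertices.*

*Proof.* The number of pools is constant, so consider one pool. Condition on $\mathcal F_j$, where $j$ is the index of its first turn, and let $W$ be its initial content.

For $0\le k\le\tau$, define the *value* of $v\in W$ after $k$ turns as follows. It is $T/(T-k)$ if $v$ is still in the pool, $0$ if $v$ was removed in a block, and $T/(T-i)$ if $v$ was discarded in turn $i<k$. All values are at most $\Delta^\gamma$. For $S\subseteq W$, let $M_k(S)$ be the total value of $S$, so that $M_0(S)=|S|$.

Let turn $k$ have index $j$, and let $\xi:=|S\cap I_j|$. By Lemma 1(b),
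$$M_{k+1}(S)-M_k(S)=\frac T{T-k-1}\big(\mathbb E[\xi\mid\mathcal F_j]-\xi\big).$$
Hence $M_k(S)$ is a martingale. Let $s\ge\max\{|S|,\Delta\}$. Then $\mathbb E[\xi\mid\mathcal F_j]\le s\Delta^\gamma/T$ and, by Lemma 1(c),
$$\mathbb E[\xi^2\mid\mathcal F_j]\le(1+4\Delta^{-\varepsilon}s)\,\mathbb E[\xi\mid\mathcal F_j]\le\frac{5\Delta^{\gamma-\varepsilon}s^2}T.$$
So the increments are bounded above by $\Delta^{2\gamma}s/T\le\Delta^{-\gamma}s$, and their conditional variances sum to at most $5\Delta^{3\gamma-\varepsilon}s^2=5\Delta^{-\gamma}s^2$.

We use the one-sided form of Freedman's inequality [5]: if the increments of a martingale are at most $b$ and their conditional variances sum to at most $\nu$, then the probability that it ever exceeds its initial value by $t$ is at most $\exp(-t^2/(2\nu+2bt))$.

Take $S:=N(v)\cap W$ and $s:=\Delta$. If $v$ is overloaded in turn $k$, then $M_k(S)>|S|+\varepsilon\Delta/h$. So the probability that $v$ is ever overloaded is $\exp(-\Omega(\Delta^\gamma))$. By Markov's inequality, with probability $1-o(1)$ at most $n/\Delta$ vertices are discarded. Their total value is then $o(n)$.

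Now take $S:=W$ and $s:=n$. By the Kolmogorov–Doob maximal inequality, with probability $1-o(1)$ we have $|M_k(W)-|W||\le\Delta^{-\gamma/3}n$ for all $k$.

On these events, $w_j(V)=(|W|+o(n))/T\ge(1-\varepsilon-o(1))\sigma$ in every turn. Since $n/\Delta^2=o(\sigma)$, Lemma 1(d) gives the bound on the block sizes. After the last turn, the pool has at most $(1-\tau/T)M_\tau(W)=O(\Delta^{-\gamma}n)$ vertices. Adding the discarded vertices gives the second assertion. ∎

Fix an outcome as in Claim 3. For $i=1,\dots,q$ in turn, let $Z_i$ be the set of vertices of $V_i$ that are currently in no block of phase $i$. We insert $Z_i$ into phase $i+1$, at the price of evicting a few vertices from the blocks of that phase.

Let $\kappa:=\Delta/(qL)$. The graph $G[Z_i]$ has maximum degree at most $(1+\varepsilon)\Delta/q$. By Theorem 2, it has a coloring with at most $(1+2\varepsilon)\kappa$ colors. Cutting up the color classes, we partition $Z_i$ into at most $(1+3\varepsilon)\kappa$ stable sets, called *pieces*, each of size at most $\lceil|Z_i|/(\varepsilon\kappa)\rceil$.

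A *slot* is a multiple $j$ of $q+1$ such that $j-q,\dots,j+q$ all belong to phase $i+1$. Its *zone* is $I_{j-q}\cup\dots\cup I_{j+q}$. There are at least $R\tau/(q+1)-3\ge(1+9\varepsilon)\kappa$ slots. The blocks of a phase are disjoint, so each vertex lies in at most two zones.

Assign the pieces one at a time to distinct slots. When a piece $P$ is considered, at least $\varepsilon\kappa$ slots are free. The zone of one of them contains at most
$$\frac{2\Delta|P|}{\varepsilon\kappa}=2q^2L|P|$$
vertices with a neighbor in $P$. Assign $P$ to this slot, and evict these vertices from the blocks of its zone.

By Claim 3, $|Z_1|=O(\Delta^{-\gamma}n)$ and $|Z_{i+1}|\le O(\Delta^{-\gamma}n)+2q^2L|Z_i|$ for $i<q$. Hence $|Z_i|=O(L^q\Delta^{-\gamma}n)$ for all $i\le q$. The number of vertices evicted from any one block is thus at most
$$4q^2L\max_i\Big\lceil\frac{|Z_i|}{\varepsilon\kappa}\Big\rceil=o(\sigma).$$

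Disregarding the blocks of phase $q+1$, every vertex of $G$ now occurs exactly once in a block or a piece. For each vertex remaining in a block of phase $q+1$, delete its other occurrence. These vertices lie in $F$. By (5), every block therefore retains at least
$$(1-\varepsilon)(1-2\varepsilon)\sigma-o(\sigma)\ge(1-3\varepsilon)\sigma$$
vertices.

Let $S_j$ consist of what remains of $I_j$ and of the piece assigned to $j$, if there is one. The sets $S_1,\dots,S_m$ partition $V$. Moreover, $S_j\cup S_{j'}$ is stable whenever $|j-j'|\le q$. Indeed, Lemma 1(a) excludes edges among the blocks, the evictions exclude edges between a piece and a block, and distinct slots are more than $q$ apart.

List the vertices of $S_1$, then those of $S_2$, and so on. Any two adjacent vertices are separated by at least $q$ whole sets $S_j$. Hence
$$\mathrm{ab}(G)\ge q(1-3\varepsilon)\sigma=(1-o(1))\,\frac{q}{q+1}\cdot\frac{1-3\varepsilon}{1+10\varepsilon}\cdot\frac{nL}\Delta\ge(1-15\varepsilon)\frac{nL}\Delta.\qquad∎$$

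*Proof of Theorem 1(b).* We use the classical deletion method. Let $G'$ be the random graph on $n':=\lfloor(1+\varepsilon)n\rfloor$ vertices in which each edge is present independently with probability $\Delta/((1+2\varepsilon)n)$.

By Chernoff's bound, the expected number of vertices of degree more than $\Delta$ is $o(n)$. The expected number of cycles shorter than $g$ is at most $\sum_{i<g}\Delta^i=o(n)$. So, with probability $1-o(1)$, the graph $G'$ has an induced subgraph $G$ with $n$ vertices, maximum degree at most $\Delta$, and girth at least $g$.

Let $t:=\lfloor n/\Delta\rfloor$ and $k:=\lfloor(1+5\varepsilon)L\rfloor$, and suppose that $\mathrm{ab}(G)\ge(k+1)t$. Cut the first $\Delta t$ vertices of an optimal ordering into intervals $B_1,\dots,B_\Delta$ of size $t$. Then $G'$ has no edge between $B_i$ and $B_j$ whenever $1\le j-i\le k$. This forbids at least
$$(\Delta-k)kt^2=(1+5\varepsilon-o(1))\frac{n^2L}\Delta$$
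edges. There are at most $(\Delta+1)^{n'}$ sequences of $\Delta$ disjoint vertex sets in $G'$. The probability that $G'$ has a sequence as above is therefore at most
$$\exp\Big(\Big(1+\varepsilon-\frac{1+5\varepsilon}{1+2\varepsilon}+o(1)\Big)nL\Big)=o(1).$$
Hence, with probability $1-o(1)$, the graph $G$ exists and satisfies $\mathrm{ab}(G)<(k+1)t\le(1+6\varepsilon)nL/\Delta$. ∎

## References

[1] P. Allen, A. Dhawan, and J. A. Noel. Sharp bounds for the fractional chromatic number of high-girth $d$-degenerate graphs. arXiv:2607.26271, 2026.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. 37th Annual Symposium on Foundations of Computer Science (FOCS)*, pages 184–193, 1996.

[4] B. Bollobás. The independence ratio of regular graphs. *Proc. Amer. Math. Soc.*, 83:433–436, 1981.

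[5] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

[6] A. Johansson. Asymptotic choice number for triangle free graphs. DIMACS technical report, 1996.

[7] G. Joret. Stackelberg network pricing is hard to approximate. *Networks*, 57(2):117–120, 2011. arXiv:0812.0320.

[8] D. Y. Kang, J. Kim, and L.-M. Zhang. Graph packing and fractional chromatic number. arXiv:2612.33206, 2026.

[9] P. Kuang, J. Lin, and Y. Wang. Dense induced bipartite subgraphs under local sparsity. arXiv:2611.26277, 2026.

[10] J. Y.-T. Leung, O. Vornberger, and J. D. Witthoff. On some variants of the bandwidth minimization problem. *SIAM J. Comput.*, 13(3):650–667, 1984.

[11] A. Martinsson and R. Steiner. Random independent sets in triangle-free graphs. *Forum Math. Sigma*, 13:e156, 2025.

[12] M. Molloy. The list chromatic number of graphs with small clique number. *J. Combin. Theory Ser. B*, 134:264–284, 2019.

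[13] J. B. Shearer. A note on the independence number of triangle-free graphs. *Discrete Math.*, 46(1):83–87, 1983.
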